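# Sensor Selection and Access Decision under Mobility: Optimal Regret and the Number of Useful Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller polls one of $N$ mobile sensors per slot, decides whether a licensed channel is busy, and then learns the true state. We assume i.i.d. occupancy, Gaussian noise, and independent, identically distributed Gauss–Markov shadowing processes with known statistics and a large correlation time of $\tau$ slots. We determine the minimal per-slot regret up to constant factors for every $N\ge2$. As $\tau\to\infty$, uniformly in $N$, the minimal error probability is asymptotic to $\min_{n\le N}\{P_n+2q_0n/(\theta\tau\log\log\tau)\}$. Here $P_n$ is the error of a genie with $n$ sensors, $q_0$ is the error of an unexamined sensor, and $\theta$ is the busy probability. The strongest sensor can be selected in almost all slots if and only if $N=o(\tau\log\log\tau)$. For the standard Gaussian AR(1) bandit, we obtain the order of the optimal regret when $N\le\tau^{1-\epsilon}$, and its exact constant when also $N\ge\tau^{1/2+\epsilon}$.

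**Index Terms**—Cognitive radio, sensor selection, user mobility, restless bandits, Kalman filtering

## I. INTRODUCTION

A secondary network may use a radar or other licensed band only while the primary user (PU) is silent, so it must keep sensing the band. Shadowing makes some secondary users (SUs) far better sensors than others, and few SUs can report at a time. Lee and Ekici [1] cast the joint choice of the reporting SU and the access decision as a multi-armed bandit (MAB) problem. For time-invariant shadowing, they bounded the number of suboptimal selections by $O(\log T)$ and the regret by $O(T^{2/3+\epsilon})$. They left open how much variation can be tolerated, and what the minimal regret is, when the users move.

With mobility, learning never ends. The controller must keep polling weak SUs to find out which of them are becoming strong, and each such poll is likely to cause a wrong decision. One might expect that every SU has to be polled about once per correlation time. In a dense network this is too pessimistic. The strongest of $N$ SUs is about $\sqrt{2\log N}$ standard deviations above the mean. Its expected excess $u$ correlation times earlier was $e^{-u}\sqrt{2\log N}$, which stands out until $u\approx\frac12\log\log N$. Thus one noisy report gives advance warning for many correlation times. We show that this can be exploited, and that no policy does better to first order.

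We answer both questions of [1] for independent, identically distributed Gauss–Markov shadowing with known statistics and large correlation time $\tau$. There are three contributions.

- We find the minimal fraction of suboptimal selections up to constant factors for all $N\ge2$. It tends to zero exactly when $N=o(\tau\log\log\tau)$ (Theorem 1). Hence the strongest SU can be tracked even when there are more SUs than slots in a correlation time.
- We find the order of the optimal regret of the Gaussian AR(1) bandit for $N\le\tau^{1-\epsilon}$. When also $N\ge\tau^{1/2+\epsilon}$, we give its leading constant in closed form (Theorem 2), a restless counterpart of the Lai–Robbins constant [2].
- We find the minimal access regret up to constant factors for all $N\ge2$, and the minimal error probability up to a factor $1+o(1)$ (Theorems 3 and 4, Corollary 1). There is an explicit critical size $N_c(\tau)$. Mobility is asymptotically harmless exactly when $N=o(N_c)$, and SUs beyond $N_c$ give no first-order benefit.

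### A. Related Work

*1) Sensor selection and channel access decision:* We keep the measurement model, feedback and Gaussian prior of [1], and let the shadowing decorrelate exponentially as in Gudmundson's model [3]. Screening many candidates cheaply and then concentrating on the survivors is the idea of distilled sensing [4]. The horizon $\frac12\log\log N$ is the mixing time of an Ornstein–Uhlenbeck process started at height $\sqrt{2\log N}$, and its sharpness is an instance of the cutoff phenomenon [5].

*2) Multi-armed bandit:* The closest works are [6] and [7]. Slivkins and Upfal [6] studied steady-state regret for Brownian arms, with nearly matching bounds when a pull reveals the state. Chen, Golrezaei and Bouneffouf [7] studied truncated AR(1) arms in which a pull reveals the next mean. Their bounds differ by logarithms and by a factor of about $N^2$, and their upper bound needs $N=O(\tau)$. Our Lemma 4 adapts the near-tie argument of these papers to noisy reports.

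Noisy Gaussian AR(1) bandits are studied in [8], which develops predictive sampling and information-theoretic regret bounds. Sweeps over Gaussian-process arms are analyzed in [9], and worst-case variation budgets in [10]. Our elimination stages are a form of successive elimination [11]. To our knowledge, earlier work gives neither matching bounds in both $N$ and $\tau$ for noisy AR(1) arms, nor a leading constant, nor the threshold $\tau\log\log\tau$.

Section II presents the model. Section III treats sensor selection, and Section IV adds the access decision. Section V evaluates the formulas and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

The PU states $H_t$ are i.i.d. Bernoulli with mean $\theta\in(0,1)$. In slot $t$ the controller polls SU $I_t$, receives $y_t$, makes a decision $A_t\in\{0,1\}$, and then learns $H_t$. We measure amplitudes in units of the shadowing spread, so that

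$$y_t=H_t\mu_{I_t}^t+\gamma^{-1/2}W_t,\qquad \mu_i^t=\mu_0+G_i^t,\qquad G_i^{t+1}=rG_i^t+\sqrt{1-r^2}\,W_i^t. \tag{1}$$

Here $r=e^{-1/\tau}$, $\mu_0\ge0$, and $\gamma$ is the ratio of shadowing variance to noise variance. The variables $G_i^1,W_i^t,W_t$ are independent standard normals, independent of the PU. All parameters are known. A poll is *informative* if $H_t=1$.

The *strength* of SU $i$ is $X_i^t=\phi(\mu_i^t)$ with $\phi(x)=|x|$. The strongest SU is $i_t^*$, and $X_{(1)}\ge X_{(2)}$ are the two largest strengths in the current slot. Put $\bar F(x)=\mathbb P(X_i^t>x)$, and let $\bar\Phi$ be the standard normal tail. Section III also allows $\phi(x)=x$ and $\theta=1$, which is the standard Gaussian AR(1) bandit.

### B. Reward

A slot earns a unit reward if $A_t=H_t$. For a known mean $\mu$, the likelihood ratio test (LRT) has threshold $\eta(\mu)=\mu/2+\nu/(\gamma\mu)$, where $\nu=\log\frac{1-\theta}{\theta}$. Its error probability $q(|\mu|)$ decreases to zero, with

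$$-q'(x)=\sqrt{\frac{\gamma\theta(1-\theta)}{2\pi}}\,\exp\Big(-\frac{\gamma x^2}{8}-\frac{\nu^2}{2\gamma x^2}\Big). \tag{2}$$

A genie that knows the current means of $n$ SUs has error $P_n=\mathbb E\,q(\max_{i\le n}X_i^t)$. An SU about which only the prior is known has Bayes error

$$q_0=\int\min\{(1-\theta)\mathcal N(y;0,1/\gamma),\ \theta\mathcal N(y;\mu_0,1+1/\gamma)\}\,dy.$$

### C. Objective

Write $\langle Y_t\rangle=T^{-1}\sum_{t\le T}\mathbb EY_t$. The minimal error probability is

$$P^*(N,\tau)=\inf\limsup_{T\to\infty}\langle\mathbb 1(A_t\ne H_t)\rangle,$$

where the infimum is over all causal randomized policies. In estimates of $\langle\cdot\rangle$ we drop terms that vanish as $T\to\infty$ with $N,\tau$ fixed. Throughout,

$$\kappa=\gamma/4,\qquad \alpha=1/(3+3\kappa),\qquad \ell=\log\tau,\qquad\delta=\tau^{-1/4}.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\theta,\gamma,\mu_0$ and any fixed tolerances. We assume that $\tau$ exceeds such a constant. The symbols $o(\cdot)$ and $\sim$ refer to $\tau\to\infty$ unless stated otherwise.

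### D. Preliminaries

*Lemma 1 (Tails):* (a) The hazard rate of $\bar F$ is at most $C(1+|x|)$, is at least $cx$ for $x\ge1$, and is asymptotic to $x$ as $x\to\infty$. In particular, for $0\le\Delta\le1$,

$$\mathbb P(X_i^t\le x+\Delta\mid X_i^t>x)\le C(1+|x|)\Delta. \tag{3}$$

(b) Let $\phi=|\cdot|$ and $\theta<1$. The ratio $-q'/q$ obeys the same two bounds and is asymptotic to $\kappa x$. The function $g(u)=q(\bar F^{-1}(u))$ satisfies $g(yu)/g(u)\to y^\kappa$ as $u\to0$, and $g(yu)\le y^Cg(u)$ for $1\le y\le1/u$. As $n\to\infty$,

$$P_n\sim\Gamma(1+\kappa)g(1/n)=n^{-\kappa+o(1)}.$$

With $n\ge2$ SUs, $\mathbb E[(1+X_{(k)})^2q(X_{(k)})]\le CP_n\log n$ for $k=1,2$.

*Proof:* The statements on the hazard rate and on $-q'/q$ follow from Mills' ratio and (2). Their quotient equals $ug'(u)/g(u)$, which is therefore bounded and tends to $\kappa$ as $u\to0$. Integration gives the claims on $g$.

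The variables $n\bar F(X_{(k)})$ are scaled uniform order statistics. Each of their moments is bounded in $n$, and for $k=1$ they converge to a unit exponential. This gives the asymptotics of $P_n$, and also $\mathbb Eq(X_{(2)})\le CP_n$. Finally, $(1+x)^2$ increases and $q$ decreases, so the expectation of their product is at most the product of their expectations. ∎

Let $\mathcal F_t$ be the history through slot $t$, with the policy's randomness included in $\mathcal F_0$. Given $\mathcal F_{t-1}$, the $G_i^t$ are independent with laws $\mathcal N(m_i^t,1-w_i^t)$, where $m_i^1=w_i^1=0$. Define the *excess precision* $\zeta_i^t=w_i^t/(1-w_i^t)$ and the *age* $a_i^t=\frac12\log(1/w_i^t)=\frac12\log(1+1/\zeta_i^t)$. The Kalman recursion has two steps.

- An informative poll adds $\gamma$ to $\zeta_i$. This raises $w_i$ to some $w_i^+$ and leaves the age at most $a_\gamma=\frac12\log(1+1/\gamma)$. It changes $m_i$ by a centered Gaussian of variance $w_i^+-w_i$.
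- Passing to the next slot multiplies $m_i$ by $r$ and $w_i$ by $r^2$, so the age grows by $1/\tau$.

*Lemma 2 (Posterior means):* Under any policy:

(a) $\mathbb P(|m_i^t|>M\sqrt\zeta,\ w_i^t\le\zeta)\le2e^{-M^2/2}$ for all $M,\zeta>0$.

(b) $\mathbb E(\cosh m_i^t-1)\le\mathbb Ew_i^t$, and hence $\mathbb E[(m_i^t)^2+(m_i^t)^4]\le24\,\mathbb Ew_i^t$.

(c) The event $\mathcal E_t=\{\max_i|m_i^t|\le3\sqrt\ell\}$ has probability at least $1-\tau^{-3}$, for every $N$.

*Proof:* Since $G_i^t$ is standard normal, conditioning $e^{\lambda G_i^t}$ on $\mathcal F_{t-1}$ gives $\mathbb E\exp(\lambda m_i^t-\lambda^2w_i^t/2)=1$. Markov's inequality gives (a). Averaging the identity over $\pm\lambda$ gives

$$e^{-\lambda^2/2}\,\mathbb E(\cosh\lambda m_i^t-1)\le\mathbb E(1-e^{-\lambda^2w_i^t/2})\le\tfrac12\lambda^2\,\mathbb Ew_i^t.$$

Taking $\lambda=1$ proves (b). Only one SU is polled per slot, so $\sum_iw_i^t\le\sum_{k\ge1}r^{2k}\le\tau/2$. Summing over $i$ with $\lambda=3\sqrt\ell$ and applying Markov's inequality proves (c). ∎

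## III. SEQUENTIAL SENSOR SELECTION UNDER MOBILITY

### A. Definition of Regret

We consider the fraction of suboptimal selections and the loss in strength:

$$R_{\rm sel}=\inf\limsup_T\langle\mathbb 1(I_t\ne i_t^*)\rangle,\qquad R_{\rm gain}=\inf\limsup_T\langle X_{(1)}-X_{I_t}^t\rangle.$$

An informative poll at excess precision $\zeta$ lowers the age by

$$s(\zeta)=\frac12\log\Big(1+\frac{\gamma}{\zeta(1+\gamma+\zeta)}\Big). \tag{4}$$

This function is decreasing, satisfies $s(\lambda\zeta)\ge\lambda^{-2}s(\zeta)$ for $\lambda\ge1$, and equals $\frac12\log(1/\zeta)+O(1)$ as $\zeta\to0$. For $0<z\le\tau$, define the *revisit period*

$$h_N(z)=s\Big(\frac{\log(2+z)}{\log N}\Big). \tag{5}$$

It satisfies

$$c\ell^{-2}\le h_N(z)\le\tfrac12\log(1+2\log N),\qquad h_N(z)\ge c\ \text{ if } N\ge\tau^\alpha. \tag{6}$$

### B. SCAN Algorithm

The algorithm uses $n$ SUs and has inputs $z\in(0,\tau]$ and a fixed $\epsilon\in(0,0.1)$. A slow scan produces a watch list, and elimination stages of increasing accuracy narrow it down.

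Let $J$ be the largest integer with $2^J\delta\le1/\ell$. For $8\le j\le J$, put $\Delta_j=2^j\delta$ and $B_j=\lceil\tau\Delta_j^2/j^2\rceil$. For $9\le j\le J$, put $p_j=K_jj^416^{-j}$, where $K_j=j^2$ for $j<J$.

If $n<\tau^\alpha$, set $K_J=n$ and $p_S=0$. Otherwise set

$$K_J=n\ell^{-9},\qquad \zeta'=(1+2\epsilon)\frac{\log(2+z)}{\log n}+\frac{(\log\ell)^2}{\ell},\qquad p_S=\frac{(1+\epsilon)n}{\theta\tau s(\zeta')}.$$

Finally, $p_8=1-p_S-\sum_{j\ge9}p_j$ and $b=\sqrt{20\log\ell}$. We use the algorithm only when $2\le n\le\tau^2$ and $p_S\le1/4$.

> **Algorithm 1** SCAN
>
> 1. Independently label each slot "scan" with probability $p_S$, or "stage $j$" with probability $p_j$.
> 2. In a scan slot, poll the SU indicated by a cyclic pointer. If $H_t=1$, advance the pointer. Maintain Kalman filters $(\tilde m_i,\tilde w_i)$ from scan slots only.
> 3. The watch list is $\{i:|\tilde m_i|>b\sqrt{\tilde w_i}\}$. If $n<\tau^\alpha$, it consists of all $n$ SUs.
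> 4. Stage $j$ divides time into blocks of $B_j$ slots and fixes a list at the start of each block. For $j=J$ this is the watch list. For $j<J$ it is the latest output of stage $j+1$. An empty or unavailable list is replaced by $\{1\}$.
> 5. In a stage-$j$ slot, poll a uniformly random member of that stage's list.
> 6. At the end of a block of stage $j\ge9$, let $\bar y_i$ be the mean of member $i$'s informative stage-$j$ reports in the block, or $0$ if there are none. Output the members with $\phi(\bar y_i)\ge\max_k\phi(\bar y_k)-2\Delta_j$.

We always have $p_J\le K_J\ell^8/\tau$. For $n\ge\tau^\alpha$,

$$p_S\le\frac{(1+9\epsilon)n}{\theta\tau h_n(z)},\qquad p_J\le\frac{n}{\tau\ell}=o\Big(\frac{n}{\tau h_n(z)}\Big). \tag{7}$$

To check the first bound, let $\zeta=\log(2+z)/\log n$. If $\zeta'\le(1+3\epsilon)\zeta$, use the scaling inequality for $s$. Otherwise $\zeta$ and $\zeta'$ both lie in $[c/\ell,C(\log\ell)^2/\ell]$, so $s(\zeta)\sim s(\zeta')\sim\frac12\log\ell$.

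### C. Regret Analysis of SCAN Algorithm

We first describe a typical slot of SCAN, and then prove three lemmas that hold for every policy. Fix $t>\tau^2$. Call a completed stage-$j$ block *accurate* if $|\bar y_i-\mu_i^t|\le\Delta_j$ for all its members. For $n\ge\tau^\alpha$, define $x_n$ by $\bar F(x_n)=\ell^2/n$, so that $x_n\sim\sqrt{2\log n}$.

*Lemma 3 (A slot of SCAN):* The event that slot $t$ has a stage label below $J$ can be partitioned into events $\mathcal B,\mathcal M,\mathcal T_9,\dots,\mathcal T_J$ that do not depend on $(H_t,W_t)$ and have the following properties.

(a) $\mathbb P(\mathcal B)\le\tau^{-2}$. On the other events, $\max_i|G_i^t|\le4\sqrt\ell$.

(b) $\mathbb P(\mathcal M)\le z^{-1}e^{-c(\log\ell)^2}$, and $\mathcal M$ is empty if $n<\tau^\alpha$. On $\mathcal M$, we have $X_{I_t}^t\ge x_n-4\Delta_J$, and the stage-$J$ block through which $I_t$ reached its list is accurate.

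(c) $\mathbb P(\mathcal T_k\mid G^t)\le C8^{-k}$. On $\mathcal T_k$, we have $X_{I_t}^t\ge X_{(1)}-4\Delta_k$, and the blocks of stages $k,\dots,J$ through which $I_t$ reached its list are accurate.

*Proof:* Call a stage-$j$ block *recent* if it starts in $[t-4B_j,t]$. Each stage has at most five recent blocks. Since $B_{j+1}\ge2B_j$, a recent block below stage $J$ receives its list from a recent completed block.

**Regular states.** Let $\mathcal N_j=\{i:X_i^t\ge X_{(1)}-8\Delta_j\}$. Call $G^t$ *regular* if $\max_i|G_i^t|\le4\sqrt\ell$ and $|\mathcal N_j|\le j^2$ for $8\le j<J$. The first condition fails with probability at most $\tau^{-6}$.

Condition on the $(j^2+1)$th largest strength. By (3), the first condition holds and $|\mathcal N_j|>j^2$ with probability at most $(C\sqrt\ell\Delta_j)^{j^2}$. This is at most $\tau^{-7}$ when $\Delta_j\le\tau^{-1/8}$, and at most $2^{-\ell^2/64}$ otherwise.

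**The watch list.** Suppose $n\ge\tau^\alpha$, and write $s=s(\zeta')$. The scan schedule depends only on the labels and PU states. By Chernoff's bound, with probability at least $1-\tau^2e^{-cn}$, every window of $\lfloor s\tau\rfloor$ slots among the $\tau^2$ slots before $t$ contains at least $n$ informative scans. Condition on such a schedule. Every SU is then scanned informatively in every such window.

Aging by $s$ maps an excess precision $u$ to $\psi(u)=u/(e^{2s}+(e^{2s}-1)u)$. This map is increasing and concave, with $\psi(0)=0$ and $\psi(\zeta'+\gamma)=\zeta'$. Hence

$$\zeta'-\psi(u+\gamma)\le\frac{\zeta'}{\zeta'+\gamma}(\zeta'-u)_+ .$$

Since $\zeta'\le C$, iteration shows that all scan filters have excess precision at least $(1-o(1))\zeta'$ whenever a recent watch list is formed.

At such a time, the statistics $Z_i=\tilde m_i/\sqrt{\tilde w_i}$ are independent standard normals. Each SU is listed with probability at most $\ell^{-10}$, so the list has more than $K_J$ members with probability at most $e^{-K_J}$.

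Because $B_J=o(\tau)$, the correlation $\rho$ of $Z_i$ and $G_i^t$ satisfies $\rho^2/(1-\rho^2)\ge(1-o(1))\zeta'$. If $X_i^t\ge x_n$, then $|G_i^t|\ge(1-o(1))\sqrt{2\log n}$. Also $b=o(\sqrt{\zeta'\log n})$. For such $i$,

$$\mathbb P(|Z_i|\le b\mid G^t)\le\bar\Phi\Big(\frac{\rho|G_i^t|-b}{\sqrt{1-\rho^2}}\Big)\le n^{-(1-\epsilon)\zeta'}\le\frac{e^{-c(\log\ell)^2}}{2+z}. \tag{8}$$

By independence across SUs, the list has no member of strength at least $x_n$ with probability at most $e^{-\ell^2/2}$.

**Accuracy.** Given $G^t$, the reversed process is again the autoregression (1). If $G^t$ is regular, its mean moves by at most $C\sqrt\ell B_j/\tau\le\Delta_j/4$ in $4B_j$ slots. The Gaussian maximal inequality gives, for each $i$,

$$\mathbb P\Big(\max_{k\le4B_j}|G_i^{t-k}-G_i^t|>\Delta_j/2\ \Big|\ G^t\Big)\le2e^{-c\tau\Delta_j^2/B_j}\le2e^{-cj^2}. \tag{9}$$

Now condition on all shadowing paths and on the history before a block whose list has at most $K_j$ members. The number $U$ of informative reports of a member is binomial with mean at least $\theta p_jB_j/K_j$. The probability that $U=0$, or that the average noise exceeds $\Delta_j/2$ in modulus, is at most

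$$2\,\mathbb Ee^{-\gamma U\Delta_j^2/8}\le2e^{-cp_jB_j\Delta_j^2/K_j}\le2e^{-cj^2}. \tag{10}$$

**The partition.** Let $\mathcal A_j$ be the event that all recent completed stage-$j$ blocks are accurate. Let $\mathcal B$ occur if $G^t$ is irregular or $\mathcal A_J$ fails. For $n\ge\tau^\alpha$, let it also occur if the schedule fails, or if a recent watch list is too large or has no member of strength at least $x_n$. Since $J\asymp\ell$, we can apply (9) and (10) at stage $J$ with a union bound over all SUs. This proves (a).

An accurate stage-$j$ block retains its strongest member, and retains only SUs within $4\Delta_j$ of that member. Outside $\mathcal B$, let $\mathcal M$ be the event that some recent watch list omits $i_t^*$. Then (8) proves (b).

In the remaining case, let $j$ be the label of slot $t$. Define $\mathcal T_k$ by taking $k$ to be the least index above $j$ such that $\mathcal A_k,\dots,\mathcal A_J$ all hold. By downward induction, every recent stage-$(k-1)$ list contains $i_t^*$ and lies in $\mathcal N_{k-1}$. Either $j=k-1$, which has probability $p_{k-1}\le C8^{-k}$, or $\mathcal A_{k-1}$ fails. Given $G^t$, the second case has probability at most $Ck^2e^{-ck^2}$, by (9) for the members of $\mathcal N_{k-1}$ and by (10). This proves (c). ∎

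*Lemma 4 (Near ties):* Let $2\le N\le\tau^2$. Under any policy and in any slot, the following hold together with probability at least $c\delta\sqrt{\log N}$:

$$I_t\ne i_t^*,\qquad \delta/2\le X_{(1)}-X_{(2)}\le\delta,\qquad \tfrac12\bar F(1)\le N\bar F(X_{(2)})\le\bar F(1).$$

*Proof:* Give the controller an informative report from every SU in every earlier slot. The posterior variance is then at least the fixed point of $v=1-r^2+r^2v/(1+\gamma v)$. This fixed point satisfies $\gamma v^2\ge(1-r^2)(1-v)$, so $v\ge c\delta^2$. By sufficiency of the Kalman mean, the controller in effect observes each $G_i^t$ in independent Gaussian noise of variance at least $c\delta^2$.

The third condition has probability at least $c$, and it implies $1\le X_{(2)}\asymp\sqrt{\log N}$. Given it, the second has probability at least $c\delta\sqrt{\log N}$ by Lemma 1(a). Given the strengths, the two strongest SUs both have positive means with probability at least $1/4$.

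In that case, exchanging their values gives an equally likely state, and the two observation laws are at total variation distance at most $1-c$. So the controller misses $i_t^*$ with conditional probability at least $c/2$. ∎

Fix $M\ge1$. Call slot $t$ *exploratory* if $|m_{I_t}^t|\le M(w_{I_t}^t)^{1/4}$, and let $\chi_t$ be its indicator. Such a slot has $|m_{I_t}^t|\le M$, so it is costly. The next lemma shows that the other slots do little to keep the controller informed.

*Lemma 5 (Cost of staying informed):* For $\zeta>0$, let $\bar n=\langle\#\{i:\zeta_i^t>\zeta\}\rangle$ and $\bar w=\langle\sum_iw_i^t\rangle$. Under any policy,

$$\bar n\le\theta\tau\big\langle\chi_t\min\{s(\zeta),a_{I_t}^t\}\big\rangle+C\bar w/M^2,$$

where $C$ depends only on $\gamma$.

*Proof:* Let $a^*=\frac12\log(1+1/\zeta)$, and give SU $i$ the potential $(a^*-a_i^t)_+$. Whenever $\zeta_i^{t+1}>\zeta$, this potential has just lost $1/\tau$ through aging. So $\bar n/\tau$ is at most the average rise in potential caused by informative polls.

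A poll at age $a$ causes a rise of at most $a$. The rise is also at most $s(\zeta)$. If $\zeta_i^t\ge\zeta$, this holds because $s$ decreases. Otherwise it holds because the new excess precision is below $\zeta+\gamma$. Exploratory slots therefore account for the first term.

Now consider an informative poll with $|m|>Mw^{1/4}=Me^{-a/2}$.

If $a\le4a_\gamma+4$, then $w\ge c$ and $m^2\ge cM^2$. The rise is at most

$$\tfrac12\log(w^+/w)\le CM^{-2}m^2(w^+-w).$$

The poll increases $m^4$ by at least $6m^2(w^+-w)$ in conditional expectation, and no poll decreases it in conditional expectation. The average increase of $\sum_im_i^4$ through polls balances its decay, so it equals $(r^{-4}-1)\langle\sum_i(m_i^t)^4\rangle$. By Lemma 2(b), these polls contribute at most $C\bar w/(M^2\tau)$.

If $a>4a_\gamma+4$, the previous informative poll of this SU was at least $(a-a_\gamma)\tau$ slots earlier. It exists because $m\ne0$. Going back $k$ slots within this gap multiplies $m$ by $e^{k/\tau}$. Hence $|m|>M$ in at least $(a/2-a_\gamma)\tau-1\ge a\tau/4$ slots of the gap. Gaps of the same SU are disjoint, so these polls contribute at most

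$$\frac4\tau\langle\#\{i:|m_i^t|>M\}\rangle\le\frac{C\bar w}{M^2\tau}.\qquad∎$$

*Lemma 6 (Explore or miss):* Fix $\epsilon\in(0,0.1)$, and let $M$ be a sufficiently large constant. Let $N\ge\tau^\alpha$, $0<z\le\tau$ and $\omega=1/(zh_N(z))$. Define $x'<x''$ by $\bar F(x')=\epsilon/(4N)$ and $\bar F(x'')=\epsilon/(8N)$. Every policy satisfies at least one of

$$\langle\chi_t\rangle\ge\frac{(1-5\epsilon)N}{\theta\tau h_N(z)}, \tag{11}$$

$$\langle\mathbb 1(X_{I_t}^t\le x',\ X_{(1)}>x'')\rangle\ge c\min\{1,\omega\}^{1-\epsilon}. \tag{12}$$

*Proof:* Put $\zeta=(1-2\epsilon)\log(2+z)/\log N\le C$. If (11) fails, then $\theta\tau s(\zeta)\langle\chi_t\rangle\le(1-\epsilon)N$. Since $\bar w\le N$, Lemma 5 gives $\bar n\le(1-3\epsilon/4)N$ for large $M$.

Let $Y_t$ count the SUs with $\zeta_i^t\le\zeta$ and $|m_i^t|\le M\sqrt\zeta$. By Lemma 2(a), $\langle Y_t\rangle\ge\epsilon N/2$ for large $M$.

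Let $u=x''-\mu_0\sim\sqrt{2\log N}$ and $u_1=(u+M\sqrt\zeta)\sqrt{1+\zeta}$. Each counted SU exceeds $x''$ with posterior probability at least $\bar\Phi(u_1)$. We have $u_1\le Cu$, $u_1^2-u^2\le(1+\epsilon/2)\zeta u^2+C$, and $\bar\Phi(u)\ge\bar F(x'')/2$. Therefore

$$\bar\Phi(u_1)\ge\pi:=cN^{-1-(1+\epsilon)\zeta},$$

where we take $c\le1$. By posterior independence, the event in (12) has conditional probability at least

$$\mathbb P(X_{I_t}^t\le x'\mid\mathcal F_{t-1})\,(Y_t-1)\pi/2.$$

Moreover, $\mathbb P(X_{I_t}^t>x')\le N\bar F(x')=\epsilon/4$. So the left side of (12) is at least $(\epsilon N/4-1)\pi/2\ge c(2+z)^{\epsilon-1}$. Finally, $z\le C/\omega$ by (6). ∎

We can now state the results of this section. In both theorems, $h=h_N(\tau/N)$, $\theta\in(0,1]$, and $\phi$ is either the modulus or the identity.

*Theorem 1 (Optimal selection):* For all large $\tau$ and all $N\ge2$,

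$$R_{\rm sel}\asymp\min\Big\{1,\ \frac{\sqrt{\log N}}{\tau^{1/4}}+\frac{N}{\tau h}\Big\}.$$

As $\tau\to\infty$, $R_{\rm sel}\to0$ if and only if $N=o(\tau\log\log\tau)$. If $\tau^{3/4+\epsilon_0}\le N=o(\tau\log\log\tau)$ for a fixed $\epsilon_0>0$, then $R_{\rm sel}\sim N/(\theta\tau h)$.

*Theorem 2 (Optimal regret of the Gaussian AR(1) bandit):* Fix $\epsilon_0>0$. For all large $\tau$ and $2\le N\le\tau^{1-\epsilon_0}$,

$$R_{\rm gain}\asymp\sqrt{\log N}\,\Big(\frac1{\sqrt\tau}+\frac N\tau\Big).$$

If in addition $N\ge\tau^{1/2+\epsilon_0}$, then

$$R_{\rm gain}\sim\frac{N\sqrt{2\log N}}{\theta\tau h}.$$

*Proof of Theorems 1 and 2:* Take $z=\tau/N$ and $\omega=N/(\tau h)$. By (5) and (6), $\omega\to0$ if and only if $N=o(\tau\log\ell)$. Also $\omega\ge1$ if $N>\tau^2$, and $h\asymp1$ if $\tau^\alpha\le N\le\tau^{1-\epsilon_0}$. If $N<\tau^\alpha$, then $N\ell^9/\tau=o(\delta^2)$, so the terms linear in $N$ are negligible.

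**Upper bounds.** We may assume $\omega\le\theta/8$. This holds in Theorem 2, and the upper bound of Theorem 1 is trivial otherwise. Run SCAN with $n=N$.

By (3), $\mathbb P(X_{(1)}-X_{(2)}\le4\Delta_k)\le C\Delta_k\sqrt{\log N}$. So the events $\mathcal T_k$ contribute at most

$$C\sqrt{\log N}\sum_k8^{-k}\Delta_k\le C\delta\sqrt{\log N}\quad\text{and}\quad C\sqrt{\log N}\sum_k8^{-k}\Delta_k^2\le C\delta^2\sqrt{\log N}$$

to the two regrets.

The scanned SU is chosen independently of the shadowing. Scan slots therefore contribute at most $p_S$ and $(1+o(1))p_S\sqrt{2\log N}$.

Stage $J$, $\mathcal M$ and $\mathcal B$ contribute at most $p_J+\mathbb P(\mathcal M)+\tau^{-2}$ to the first regret. They contribute at most $C\sqrt\ell\,(p_J+\mathbb P(\mathcal M)+\tau^{-1})$ to the second, by Cauchy–Schwarz on $\mathcal B$. These terms are of lower order. Now apply (7), and let $\epsilon\to0$ for the exact constants.

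**Lower bounds.** For $N\le\tau^2$, Lemma 4 gives the terms $\delta\sqrt{\log N}$ and $\delta^2\sqrt{\log N}$. For $N\ge\tau^\alpha$, apply Lemma 6.

Suppose (11) holds. In an exploratory slot, $X_{I_t}^t\le\mu_0+M+\log\ell$ with conditional probability $1-o(1)$. Also $\mathbb P(X_{(1)}<x_N)\le e^{-\ell^2}$. The two regrets are therefore at least $(1-6\epsilon)\omega/\theta$ and $(1-6\epsilon)\omega\sqrt{2\log N}/\theta$.

Suppose (12) holds. The selection regret is then at least $c\min\{1,\omega\}^{1-\epsilon}$, which is of larger order than $\omega$ when $\omega\to0$. In Theorem 2, $x''-x'\ge c/\sqrt\ell$ and $\omega\le C\tau^{-\epsilon_0}$. The gain regret is thus at least $c\omega^{1-\epsilon}/\sqrt\ell$, which is of larger order than $\omega\sqrt\ell$. Letting $\epsilon\to0$ gives the exact constants. ∎

*Remark 1 (Meaning of the constant):* For $N=\tau^a$ with $a<1$, the argument of $s$ in (5) tends to $1/a-1$. So $h$ is, to first order, the longest revisit period, in correlation times, that keeps the posterior variance below $a$. At that variance, the upper credible limit used in [1], taken at level $1-1/\tau$ for a typical SU, just reaches the strongest SU.

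## IV. SEQUENTIAL SENSOR SELECTION WITH ACCESS DECISION

### A. Definition of Regret

From now on $\phi=|\cdot|$ and $\theta<1$. The minimal access regret is $R_{\rm acc}=P^*(N,\tau)-P_N$. Given $\mathcal F_{t-1}$ and $G^t$, every decision rule errs with probability at least $q(X_{I_t}^t)$. Hence every policy satisfies

$$\langle\mathbb 1(A_t\ne H_t)\rangle-P_N\ge\langle q(X_{I_t}^t)-q(X_{(1)})\rangle. \tag{13}$$

Define

$$\beta=\frac{2q_0}{\theta\tau\log\log\tau},\qquad V(n)=P_n+\beta n,$$

and let $N_c=N_c(\tau)$ minimize $V$ over all $n\ge1$. Since $\beta\to0$, we have $N_c\to\infty$. Compare $V(N_c)$ with $V(\lceil yN_c\rceil)$ for fixed $y$ on either side of $1$, use Lemma 1(b), and let $y\to1$. This gives

$$\beta N_c\sim\kappa P_{N_c},\qquad N_c=\tau^{1/(1+\kappa)+o(1)}. \tag{14}$$

### B. SCAN-LLR Algorithm

We add to SCAN an estimate $\hat\mu_i$ that travels with each SU from list to list.

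> **Algorithm 2** SCAN-LLR
>
> 1. Select SUs by SCAN with $z=\tau P_n/n$.
> 2. Stage $J$ attaches $\hat\mu_i=\bar y_i$ to each SU it outputs. Stage $j<J$ attaches the point closest to $\bar y_i$ among those within $\Delta_{j+1}$ of the inherited estimate.
> 3. In scan slots and stage-$J$ slots, use the Bayes rule that defines $q_0$. In all other slots, use the LRT for the estimate attached to $I_t$.

### C. Regret Analysis of SCAN-LLR Algorithm

*Lemma 7 (Plug-in test):* Let $x=|\mu|$ and $d=|\hat\mu-\mu|\le1/(1+x)$. When the true mean is $\mu$, the LRT for $\hat\mu$ has error at most

$$q(x)+C(1+x)^2q(x)d^2+Cd\,\mathbb 1(x\le2d).$$

*Proof:* Let $f$ be the noise density. The excess error is the integral of $|\theta f(y-\mu)-(1-\theta)f(y)|$ over the set where the two tests disagree. On that set the integrand is at most $|f(y-\mu)-f(y-\hat\mu)|$. The excess is therefore at most $Cd$, which settles the case $x\le2d$.

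Otherwise, by symmetry, let $\mu>2d$. The tests disagree between $\eta(\mu)$ and $\eta(\hat\mu)$. Substituting $y=\eta(u)$ bounds the excess by $d^2\sup|\eta'(u)f'(\eta(u)-u')|$, where $u,u'$ range between $\mu$ and $\hat\mu$.

For $x\le1$ the supremum is bounded, because $\eta'$ is constant if $\nu=0$, and Gaussian decay dominates it if $\nu\ne0$. For $x>1$, $\eta'$ is bounded and $\eta(u)-u'=-x/2+O(1/x)$. The supremum is then at most $Cxe^{-\gamma x^2/8}\le Cx^2q(x)$. ∎

*Theorem 3 (Optimal access regret):* For all large $\tau$ and $2\le N\le N_c$,

$$R_{\rm acc}\asymp\frac{P_N\log N}{\sqrt\tau}+\frac{N}{\tau\,h_N(\tau P_N/N)}.$$

*Proof:* Put $z=\tau P_N/N$. If $N<\tau^\alpha$, then $z\ge\tau^{2/3-o(1)}$ by Lemma 1(b). In that case the second term and $p_J$ are both $o(\delta^2P_N)$.

**Upper bound.** Run SCAN-LLR with $n=N$, which is allowed by (7) and (14). A scan slot has error exactly $q_0$.

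On $\mathcal T_k$, the estimate leaving stage $k$ is within $\Delta_k$ of $\mu_{I_t}^t$, because each clipping interval up to that point contains the true value. Later stages move it by at most $2\Delta_k$ in total, so $d\le3\Delta_k$. Also $(1+X_{(1)})\Delta_k=o(1)$. By Lemmas 1(b) and 7, the conditional error exceeds $q(X_{(1)})$ by at most

$$C\Delta_k(1+X_{(2)})q(X_{(2)})\mathbb 1(X_{(1)}-X_{(2)}\le4\Delta_k)+C\Delta_k^2(1+X_{(1)})^2q(X_{(1)})+C\Delta_k\mathbb 1(X_{(1)}\le10\Delta_k).$$

By (3) and Lemma 1(b), the first two terms have expectation at most $C\Delta_k^2P_N\log N$. So does the third, since $(C\Delta_k)^N\le C\Delta_k2^{-N}\le C\Delta_kP_N$. Summing with the weights $C8^{-k}$ of Lemma 3(c) gives $C\delta^2P_N\log N$.

On $\mathcal M$ we have $d\le3\Delta_J$, so the error is at most $Cq(x_N)=Cg(\ell^2/N)\le C\ell^CP_N$. By Lemma 3(b), its contribution is $o(N/(\tau\ell))$. Adding stage $J$ and $\mathcal B$, and using (7),

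$$R_{\rm acc}\le\frac{(1+10\epsilon)q_0N}{\theta\tau h_N(z)}+C\delta^2P_N\log N. \tag{15}$$

**Lower bound.** On the event of Lemma 4, Lemma 1(b) gives $q(X_{I_t}^t)-q(X_{(1)})\ge c\delta\sqrt{\log N}\,P_N$. With (13), this yields the first term.

For $N\ge\tau^\alpha$, apply Lemma 6. In an exploratory slot, $X_{I_t}^t\le\mu_0+M+1$ with conditional probability at least $1/2$. Since $\mathbb P(X_{(1)}<x_N)\le e^{-\ell^2}$, alternative (11) gives regret at least $cN/(\tau h_N(z))$.

Since $q(x')-q(x'')\ge cP_N$, alternative (12) gives regret at least $cP_N\min\{1,\omega\}$, and $P_N\omega=N/(\tau h_N(z))$. It remains to check that $\omega\le C$. For $z\ge1$ this follows from (6). For $z<1$ we have $h_N(z)\asymp\log\ell$, while $N\le N_c$ and (14) give $z\ge c/\log\ell$. ∎

The next theorem gives the exact first-order error, with no upper limit on $N$.

*Theorem 4 (Minimal error probability):* As $\tau\to\infty$, uniformly in $N\ge2$,

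$$P^*(N,\tau)=(1+o(1))\min_{1\le n\le N}\Big\{P_n+\frac{2q_0\,n}{\theta\tau\log\log\tau}\Big\}.$$

*Proof:* **Upper bound.** Run SCAN-LLR on a minimizing number $n$ of SUs. We may take $2\le n\le N_c$. Let $z=\tau P_n/n$. If $z>\ell$, the right side of (15), with $n$ in place of $N$, is $o(P_n)$. If $z\le\ell$, then $n\ge\tau^\alpha$ and $h_n(z)\sim\frac12\log\ell$. In both cases the error is at most $(1+11\epsilon)V(n)$.

**Lower bound.** If $N<\tau^\alpha$, then $V(N)\sim P_N$, and $P^*\ge P_N$ suffices. So let $N\ge\tau^\alpha$, and fix a policy and $\epsilon\in(0,0.1)$.

Use Lemma 5 with $\zeta=1/(\ell\log\ell)$, so that $s(\zeta)\sim a^*\sim\frac12\log\ell$. Put

$$D=\lfloor(a^*-a_\gamma-1)\tau\rfloor,\qquad n=\lceil\max\{\bar n,\tau^\alpha\}\rceil\le N.$$

Then $r^D\sqrt\ell\to0$. An SU counted by $\bar n$ was polled in the last $a^*\tau$ slots, so $\log n\asymp\ell$.

Let $\mathcal W_t$ be the set of SUs polled informatively in slots $t-D,\dots,t-1$. They have age below $a^*$, so $\langle|\mathcal W_t|\rangle\le\bar n$. An SU whose last informative poll lies in $[t-(k+1)D,\,t-kD)$ belongs to $\mathcal W_{t-kD}$ and has $w_i^t\le r^{2kD}$. Summing over $k\ge0$ gives $\bar w\le2\bar n$.

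We show that the policy pays about $\beta\bar n$ for exploration, and about $P_n$ in addition.

**Step 1: the cost of exploration.** Choose $M$ so that the last term in Lemma 5 is at most $\epsilon\bar n$. In an exploratory slot of age at least $a_0$, we have $|m|\le Me^{-a_0/2}$ and $w\le e^{-2a_0}$. Choose the constant $a_0$ so that this posterior is within $\epsilon q_0$ of the prior in total variation. The conditional error in such a slot is then at least $(1-\epsilon)q_0$.

Let $\lambda_1$ be the frequency of these slots, and $\lambda_2$ that of the other exploratory slots. Lemma 5 gives

$$(1-\epsilon)\bar n\le\theta\tau\,(s(\zeta)\lambda_1+a_0\lambda_2). \tag{16}$$

Every slot with $|m_{I_t}^t|\le M$ has conditional error at least $c_1=q(\mu_0+M+1)/2$. This includes all exploratory slots. On $\mathcal E_{t-D}$ it also includes all slots with $I_t\notin\mathcal W_t$, since then $|m_{I_t}^t|\le3r^D\sqrt\ell$.

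Define

$$Q_t=\min\Big\{1/\ell,\ \min_{i\in\mathcal W_t}q(X_i^t)\Big\}.$$

A slot with $I_t\in\mathcal W_t$ has conditional error at least $\mathbb E[Q_t\mid\mathcal F_{t-1}]$. Since $Q_t\le1/\ell$, these cases, Lemma 2(c) and (16) give

$$\begin{aligned}\langle\mathbb 1(A_t\ne H_t)\rangle&\ge\langle Q_t\rangle+(1-2\epsilon)q_0\lambda_1+\tfrac12c_1\lambda_2-\tau^{-3}\\&\ge\langle Q_t\rangle+(1-4\epsilon)\beta\bar n-\tau^{-3}.\end{aligned} \tag{17}$$

The second line uses $a_0/s(\zeta)\to0$.

**Step 2: polled SUs are not unusually strong.** Fix $y>0$ and define $x$ by $\bar F(x)=y/n$, so that $x\asymp\sqrt\ell$. If $G$ is Gaussian with mean $m$ and variance at most one, then

$$\mathbb P(|\mu_0+G|>x)\le\bar F(x)e^{Cx|m|}. \tag{18}$$

For $|m|\le x-\mu_0$, the left side is at most $\bar F(x-|m|)$ and Lemma 1(a) applies. Otherwise the right side is at least one for a suitable $C$.

Put $D'=\lceil\tau\sqrt{\log\ell}\rceil=o(D)$. Split $\mathcal W_t$ into $\mathcal W_t^{\rm old}$ and $\mathcal W_t^{\rm new}$ according to whether the first informative poll in the window occurs before slot $t-D'$.

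Suppose that first poll of SU $i$ occurs in slot $u$. This event is determined by $\mathcal F_{u-1}$ and $H_u$. Given these, $G_i^t$ is Gaussian with mean $r^Dm_i^{t-D}$ and variance at most one. Let $\xi=Cxr^D=o(1)$. By convexity,

$$e^{\xi|m|}\le1+2\xi+2\xi(\cosh m-1).$$

Let $\mathcal U_t$ be either of the two sets. Summing (18) over $i$ and $u$ and using Lemma 2(b), we obtain

$$\langle\#\{i\in\mathcal U_t:X_i^t>x\}\rangle\le\frac yn\big((1+2\xi)\langle|\mathcal U_t|\rangle+2\xi\bar w\big). \tag{19}$$

For the old set, this is at most $y+o(1)$.

An SU is new only during the $D'$ slots after an informative poll that follows at least $D-D'$ slots without one. Each such poll also starts a run of $D-D'$ slots of membership in $\mathcal W_t$, and these runs are disjoint for each SU. Thus $\langle|\mathcal W_t^{\rm new}|\rangle\le\bar nD'/(D-D')=o(n)$, and (19) is $o(1)$ for the new set.

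**Step 3: a Poisson lower bound.** Given $\mathcal F_{t-D'-1}$, the old set is known and the events $\{X_i^t>x\}$ are independent. Call their conditional probabilities $\pi_i$.

On $\mathcal E_{t-D'}$, every conditional mean of $G_i^t$ has modulus at most $3r^{D'}\sqrt\ell=o(x)$, so $\max_i\pi_i=o(1)$. Therefore

$$\mathbb P(X_i^t\le x\ \text{for all } i\in\mathcal W_t^{\rm old})\ge\mathbb E\exp\Big(-(1+o(1))\sum_{i\in\mathcal W_t^{\rm old}}\pi_i\Big)-\tau^{-3}.$$

Apply Jensen's inequality over both the randomness and $t$, and use Step 2 for the two sets. This gives

$$\langle\mathbb 1(X_i^t\le x\ \text{for all } i\in\mathcal W_t)\rangle\ge e^{-y}-o(1).$$

On this event $Q_t\ge g(y/n)\sim y^\kappa g(1/n)$, because $g(y/n)\le1/\ell$. This holds for each fixed $y$, so Fatou's lemma and Lemma 1(b) give

$$\langle Q_t\rangle\ge(1-o(1))\,g(1/n)\int_0^\infty e^{-y}\,d(y^\kappa)=(1-o(1))P_n.$$

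Finally, $n\le\bar n+\tau^\alpha+1$, while $V(n)\ge V(N_c)\ge\beta\tau^{3\alpha-o(1)}$ by (14). So (17) is at least $(1-5\epsilon)V(n)$ for large $\tau$. All estimates are uniform in $N$ and in the policy, and $\epsilon$ is arbitrary. ∎

*Corollary 1 (Allowable mobility):* As $\tau\to\infty$, $P^*(N,\tau)/P_N\to1$ if and only if $N=o(N_c)$. If $N/N_c\to y\in(0,\infty)$, then

$$\frac{P^*(N,\tau)}{P_N}\to\begin{cases}1+\kappa y^{1+\kappa},&y\le1,\\(1+\kappa)y^\kappa,&y\ge1.\end{cases}$$

Uniformly in $N\ge N_c$,

$$P^*(N,\tau)\sim(1+\kappa)P_{N_c}=\tau^{-\kappa/(1+\kappa)+o(1)},\qquad R_{\rm acc}\asymp P_{N_c}.$$

*Proof:* If $n/N_c\to u\in(0,\infty)$, then (14) and Lemma 1(b) give $V(n)/P_{N_c}\to u^{-\kappa}+\kappa u$. This function decreases on $(0,1]$ and has its minimum $1+\kappa$ at $u=1$. If $n/N_c\to0$, then $P_n/P_{N_c}\to\infty$ and $\beta n=o(P_n)$. All claims now follow from Theorem 4 and the monotonicity of $P_n$. ∎

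*Remark 2 (Dense networks):* When $N\ge N_c$, it is asymptotically optimal to ignore all but a fixed set of $N_c$ SUs. SCAN-LLR then makes a fraction of about $\kappa/(1+\kappa)$ of its errors while scanning.

## V. PERFORMANCE EVALUATION

This section evaluates the formulas above and reports no simulations. Table I gives the access regret for $N=\tau^a$, up to factors $\tau^{o(1)}$.

| Range of $a$ | $R_{\rm acc}$ | Main cause |
|---|---|---|
| $0<a<\frac1{2+2\kappa}$ | $\tau^{-1/2-\kappa a}$ | Tracking the leading SUs |
| $\frac1{2+2\kappa}<a<\frac1{1+\kappa}$ | $\tau^{a-1}$ | Scanning weak SUs |
| $a>\frac1{1+\kappa}$ | $\tau^{-\kappa/(1+\kappa)}$ | Only $N_c$ SUs are useful |

TABLE I: Regimes of the minimal access regret

Consider the values used in [1]: shadowing variance $2$, noise variance $1$ and $\theta=1/2$. Then $\gamma=2$ and $\kappa=1/2$. The number of useful SUs is $\tau^{2/3+o(1)}$. No network, however large, has error below $\tau^{-1/3+o(1)}$, although the genie's error tends to zero as $N$ grows.

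Selection remains possible well beyond $N_c$. For $N=\tau^{4/5}$, the revisit period tends to $s(1/4)=\frac12\log\frac{45}{13}\approx0.621$ correlation times. The minimal fraction of suboptimal selections is then about $3.22\,\tau^{-1/5}$. Thus the strongest SU can be tracked almost perfectly in networks where doing so would cause more access errors than it prevents.

## VI. CONCLUSION

For one report per slot and independent, identically distributed Gauss–Markov shadowing with known statistics and large correlation time, we determined the minimal access regret up to constant factors and the minimal error probability to first order. Mobility is asymptotically harmless exactly when $N=o(N_c)$, and the strongest SU can be tracked exactly when $N=o(\tau\log\log\tau)$.

We have not determined the leading constants in the regimes dominated by near ties, nor that of $R_{\rm acc}$ when $N=o(N_c)$. The limits involving $\log\log\tau$ are approached slowly, and the parameters of SCAN were chosen for the proofs and are not tuned for practice. Spatially correlated shadowing, several reports per slot and Markov PU activity are natural next steps.
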